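# Parallel retrieval after a quench in multitasking associative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-temperature Glauber dynamics of $N$ neurons storing extensively many diluted binary patterns, on a random bipartite network whose degree distributions have finite moments of all orders. Time is held fixed as $N\to\infty$. Let $A=1$ be the critical surface at which the variance of the cavity fields starts to grow. For $A<1$ and no external field, we prove that a network started from uniformly random spins converges locally to the state of parallel retrieval, whatever the signs of the patterns. For $A>1$ it stays away from that state. More generally, for $A<1$ and any initial configuration, the local marginals are given by a single approximate solution of the cavity equations, outside a set of times of bounded length. On regular networks without field, with patterns of size two or three or with large neuron degree, such a solution can only raise the mean square overlap. As a special case, the Ising model on the $d$-regular tree converges from random spins to the free Gibbs measure whenever $(d-1)\tanh^2\beta<1$, as conjectured by Caputo and Martinelli.

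---

An associative network recalls by relaxing. Its equilibrium phase diagram therefore describes its performance only if the neurons can reach the states that appear in it, and since the first studies of the Hopfield model [1] the main obstacle has been trapping in spurious states.

Networks with diluted patterns can recall many patterns at once [2]. Sollich, Tantari, Annibale and Barra [3] applied the cavity method to the case of $P\approx\alpha N$ patterns of finite size. They found a solution with zero cavity fields, in which each pattern is retrieved as if it were isolated. This solution becomes unstable to growing field variances on a surface $A=1$. If the patterns are biased, it may become unstable to growing means before that. Their analysis is static and assumes independent pattern entries. The dynamics has been analysed at subextensive load [4].

The dynamical question is not settled by earlier work even in its simplest case, the Ising model on a regular tree, where $A=1$ is the Kesten–Stigum threshold. Caputo and Martinelli [5] conjectured that for $A<1$ the dynamics started from random spins converges to the free Gibbs measure. Shriver [6] proved convergence to the set of Gibbs measures, but this set is infinite in part of that region. Relaxation estimates on finite trees [7] do not identify the limit, and disagreement couplings stop at the uniqueness threshold [8, Sec. 1.2]. The free measure is now known to be a factor of i.i.d. up to $A=1$ [8, 9], which does not say what the dynamics does. On random graphs there are results on subexponential mixing from a random start [10], polynomial mixing for diluted spin glasses [11], and simulated annealing [12]. These concern times that diverge with $N$, or a varying temperature.

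Here we determine the outcome of a quench in the whole region $A<1$, for every set of patterns. The difficulty is that the dynamics correlates the cavity fields arriving at a neuron, so their variances need not add as they do in [3]. We show that they nevertheless cannot depend on the thermal noise.

We consider $N$ neurons $\sigma_i=\pm1$ and $P$ patterns, with prescribed degrees $d_i$ and $e_\mu$. The links are drawn by a uniformly random matching of half-links, and repeated links are counted with multiplicity. **Throughout, the empirical degree distributions converge, with all their moments, to laws $P(d)$ and $P(e)$ with positive means and finite moments of every order.** This includes bounded and Poisson degrees and excludes power laws.

Write $O(\mu)$ for the neurons of pattern $\mu$ and $N(i)$ for the patterns of neuron $i$. Each link carries an entry $\xi_i^\mu=\pm1$, and each neuron a field with $|h_i|\le h_*$. Both are arbitrary and may depend on the network. At inverse temperature $\beta>0$ the equilibrium law is
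$$
p_{\rm eq}(\sigma)\propto\exp\Big(\frac\beta2\sum_\mu m_\mu^2+\sum_ih_i\sigma_i\Big),\qquad m_\mu=\sum_{i\in O(\mu)}\xi_i^\mu\sigma_i .
$$
Each neuron is resampled at rate one from its conditional law under $p_{\rm eq}$. We write $p_t$ for the law of $\sigma(t)$ given the network, $\xi$ and $h$.

The cavity equations of [3] are $\psi=\Phi(\psi)$, where
$$
\phi_{j\to\mu}=h_j+\sum_{\nu\in N(j)\setminus\mu}\psi_{\nu\to j},\qquad
\Phi(\psi)_{\mu\to i}=\frac12\ln\frac{Z_+}{Z_-},\tag{1}
$$
and $Z_\pm$ is the sum of $\exp(\frac\beta2m_\mu^2+\sum_{j\in O(\mu)\setminus i}\phi_{j\to\mu}\sigma_j)$ over the spins of $O(\mu)$ with $\sigma_i=\pm1$. Call $\psi$ *admissible* if $|\psi_{\mu\to i}|\le\beta e_\mu$ on every link. Every value of $\Phi$ is admissible. For vectors indexed by links we put $\|x\|^2=N^{-1}\sum_\ell x_\ell^2$.

Within an isolated pattern of size $e$, the correlation between $\xi_i^\mu\sigma_i$ and $\xi_j^\mu\sigma_j$ is
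$$
\Xi_e=\frac{\langle\sinh^2z\,\cosh^{e-2}z\rangle_z}{\langle\cosh^ez\rangle_z}<1,
$$
with $z$ a centred Gaussian of variance $\beta$. The parameter of [3] is
$$
A=B_d\sum_eP(e)\frac{e(e-1)}{\langle e\rangle}\,\Xi_e^2,\qquad B_d=\frac{\langle d(d-1)\rangle}{\langle d\rangle}.\tag{2}
$$
We also write $B_e=\langle e(e-1)\rangle/\langle e\rangle$.

The distance between two neurons is the least number of patterns on a path joining them. The ball $\Lambda_r(i)$ consists of the neurons within distance $r$ of $i$, and the patterns containing a neuron at distance less than $r$. It is standard that the empirical law of these balls converges in probability to that of a Galton–Watson tree $\mathbb T$. Its root has degree law $P(d)$, and its other vertices have size-biased degrees.

A vector $\psi$ defines a law on the spins of $\Lambda_r(i)$,
$$
\pi^\psi_{i,r}(\sigma)\propto\exp\Big[\frac\beta2\sum_{\mu\in\Lambda_r(i)}m_\mu^2+\sum_{j\in\Lambda_r(i)}\sigma_j\Big(h_j+\sum_{\nu\in N(j)\setminus\Lambda_r(i)}\psi_{\nu\to j}\Big)\Big].
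$$
We compare it with the true marginal through
$$
D_r(t,\psi)=\frac1N\sum_i\big\|\,p_t|_{\Lambda_r(i)}-\pi^\psi_{i,r}\big\|_{\rm TV}.
$$
For $h=0$, the choice $\psi=0$ is the state of parallel retrieval. On a ball that is a tree, the $|m_\mu|$ are then independent, and each overlap has the law of an isolated pattern,
$$
P(m|e)\propto\binom e{(e+m)/2}\exp(\beta m^2/2).
$$

Below, "with high probability" refers to the network as $N\to\infty$.

**Theorem 1.** *Let $A<1$, $\varepsilon>0$ and $r\ge1$. There is $T<\infty$ such that, for every fixed $t_1$, the following holds with high probability. Take any $\xi$, any $h$ with $|h_i|\le h_*$, and any initial law with independent spins, for instance a deterministic configuration. Then for every $t\le t_1$ outside a set of Lebesgue measure at most $T$, there is an admissible $\psi$ with*
$$
\|\psi-\Phi(\psi)\|\le\varepsilon,\qquad D_r(t,\psi)\le\varepsilon .
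$$

The exceptional times may depend on the network, $\xi$, $h$ and the initial law, but $T$ does not. The theorem provides one vector $\psi$, rather than a mixture of solutions selected by the noise.

**Theorem 2.** *Let $h=0$ and let the initial spins be independent and uniform. As $N\to\infty$, $D_r(t,0)$ converges in probability, uniformly in $\xi$, to a limit $g_r(t)$ that does not depend on $\xi$.*

*(a) If $A<1$, then $g_r(t)\to0$ as $t\to\infty$, for every $r$.*

*(b) If $A>1$, then $\inf_{t\ge0}g_r(t)>0$ for some $r$.*

Part (a) holds for biased and correlated patterns, including those for which [3] predicts a ferromagnetic equilibrium. The limit $g_r(t)$ is the corresponding mean distance for the dynamics on $\mathbb T$. For patterns of size two and constant $d$ we have $A=(d-1)\tanh^2\beta$, and (a) is the convergence conjectured in [5].

A prepared initial state can lead to nonzero cavity fields. It was suggested in [3] that cross-talk may be constructive in the ferromagnetic region. On the following networks it is constructive for every set of patterns.

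**Theorem 3.** *Let $h=0$, $A<1$, and let all degrees equal $d$ and $e\ge2$. Assume that $e\le3$, or that $d$ exceeds a constant $d_0(e)$. There is $c=c(\beta,d,e)>0$ such that, with the quantifiers of Theorem 1,*
$$
\frac1P\sum_\mu\mathbb E\,m_\mu(t)^2\ \ge\ \sum_mm^2P(m|e)+\frac cN\sum_i\big(\mathbb E\,\sigma_i(t)\big)^2-\varepsilon .
$$

We first show that an iterate of $\Phi$ contracts every perturbation of small support. We then deduce that a solution computed locally from independent noise is almost deterministic, and apply this to the dynamics. The letter $K$ denotes constants that depend only on $\beta$, $h_*$, the degree laws and any indicated subscripts.

*Sparse perturbations —* Say that the link $(\nu\to j)$ feeds $(\mu\to i)$ if $j\in O(\mu)\setminus i$ and $\nu\in N(j)\setminus\mu$. Let $\Gamma$ be the matrix with entry $\Xi_{e_\mu}$ in row $(\mu\to i)$ and column $(\nu\to j)$ in that case, and zero otherwise. Differentiating (1) gives
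$$
\frac{\partial\Phi_{\mu\to i}}{\partial\phi_{j\to\mu}}=\frac12\Big(\langle\sigma_j\,|\,\sigma_i=1\rangle-\langle\sigma_j\,|\,\sigma_i=-1\rangle\Big),
$$
with averages taken in the single pattern $\mu$ with fields $\phi$. In the variables $\xi_j^\mu\sigma_j$ this pattern is a pairwise ferromagnet.

We use the inequality of Ding, Song and Sun [13, Eq. (1.2)]. In an Ising ferromagnet with arbitrary real fields, the change in the mean of a spin when a boundary set is switched from minus to plus is at most its value in zero field. The change is nonnegative by the FKG inequality. Hence, entrywise and for all $\psi,\psi'$,
$$
|\nabla\Phi|\le\Gamma,\qquad|\Phi^k(\psi)-\Phi^k(\psi')|\le\Gamma^k|\psi-\psi'|.\tag{3}
$$
The second derivatives of $\Phi_{\mu\to i}$ in the fields are half-differences of covariances, so they are bounded by one.

For neurons $i,j$ in a ball that is a tree, let $C_{ij}$ be the product of the $\Xi_{e_\mu}$ along the path between them. Put
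$$
V_a(i)=\sum_{j:\ {\rm dist}(i,j)=a}C_{ij}^2 .
$$
Let $A_q$ be given by (2) with $\Xi_e^{2q}$ in place of $\Xi_e^2$. Set $\gamma_p=\max_{1\le q\le p}A_q^{1/q}$, the maximum being over integers, and $b=2\max(1,B_dB_e)$.

**Lemma 4.** *At the root of $\mathbb T$, for every integer $p\ge1$ and every $\gamma>\gamma_p$,*
$$
\mathbb EV_a^p\le K_{p,\gamma}\gamma^{pa},\qquad\mathbb E|\Lambda_a|^p\le K_pb^{pa},
$$
*where $|\Lambda_a|$ counts neurons and patterns. If $A<1$, then $\gamma_p<1$ for all $p$ and $\gamma_p^p\to0$. If $A>1$, then $\gamma_p=A$.*

*Proof.* Let $W_a$ be the analogue of $V_a$ for the descendants of a non-root neuron. Then $W_a=\sum_jw_jW_{a-1}^{(j)}$. Here the $w_j\le1$ are the weights $\Xi_e^2$ of the next generation, whose size has all moments, and the $W^{(j)}_{a-1}$ are independent copies. Expanding the $p$-th power,
$$
\mathbb EW_a^p\le A_p\,\mathbb EW_{a-1}^p+K_p\max\prod_l\mathbb EW_{a-1}^{p_l}.
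$$
The maximum is over decompositions $p=\sum_lp_l$ into at least two positive parts. Induction on $p$ gives the first bound for $W_a$, and the root generation only changes the constant. Taking all weights equal to one gives the second bound.

We have $A_q\le A$, and $A_q\downarrow0$ by dominated convergence. If $A<1$, then $\gamma_p^p\le\max(A^{p/q_0},A_{q_0})$ for every $q_0$, so $\gamma_p^p\to0$. The other claims follow from $A_q\le A=A_1$. ∎

**Lemma 5.** *Let $\mathcal F$ be a forest contained in the network, whose patterns have degree at most $\Delta\ge1$. Suppose that each of its neurons $w$ has a tree as $\Lambda_k(w)$ and satisfies $V_a(w)\le v_a$ for $a\le k$. Then for nonnegative vectors $X,Y$ on neurons,*
$$
\sum C_{ij}Y_iX_j\le(2k+1)\,\Delta\max_{a+a'\in\{k-1,k\}}\sqrt{v_av_{a'}}\ |X|\,|Y| .
$$
*The sum is over ordered pairs joined in $\mathcal F$ by a path through $k$ patterns, and $|\cdot|$ is the Euclidean norm.*

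*Proof.* Root each component at a neuron. Let $Y^{(a)}(w)=\sum_iC_{wi}Y_i$, summed over the descendants $i$ of $w$ at distance $a$, and define $X^{(a)}$ likewise. Each neuron has at most one ancestor at distance $a$. Cauchy–Schwarz therefore gives $|Y^{(a)}|^2\le v_a|Y|^2$, and similarly for $X$.

Paths whose highest vertex is a neuron contribute at most $\sum_{a+a'=k}\sum_wY^{(a)}(w)X^{(a')}(w)$. Paths whose highest vertex is a pattern contribute at most $\sum_{a+a'=k-1}\sum_{w,w'}Y^{(a)}(w)X^{(a')}(w')$, where $w,w'$ are children of a common pattern. A second use of Cauchy–Schwarz finishes the proof. ∎

A heterogeneous network contains rare regions in which $V_a$ grows although $A<1$. The next lemma discards them. The discarded part must be much smaller than the perturbations to which we apply the lemma.

**Lemma 6.** *Let $A<1$. There is $L\ge1$ such that, for every sufficiently large fixed $k$ and $M=\exp(Lk)$, the following holds with high probability. There is a set of good links, with coordinate projection $\Pi$, such that:*

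*(i) the sum of $e_\mu^2$ over the links $(\mu\to i)$ that are not good is at most $KM^{-14}N$;*

*(ii) if $(\mu\to i)$ is good then $\Lambda_{k+1}(i)$ is a tree, and for $a\le k$ the matrix $\Pi\Gamma^a$ has entries in $[0,1]$, with at most $M$ nonzero entries in each row and column;*

*(iii) $\|\Pi\Gamma^kx\|\le\frac14\|x\|$ for every $x$ with at most $M^{-4}N$ nonzero entries.*

*Proof.* Choose $L\ge1$ with $\exp(L)\ge b^2$ and $K_0\exp(-L/8)\le\frac12$. The constant $K_0$ appears below and depends only on the degree laws. By Lemma 4, choose $p$ with $\gamma_p^p<\exp(-200L)$. Put $\Delta=M^{1/(8p)}$.

Call a neuron $w$ *tame* if:

- $\Lambda_{5k}(w)$ is a tree and $|\Lambda_{k+1}(w)|\le M$;
- $w$ and its patterns have degree at most $\Delta$;
- $V_a(w)\le\Delta$ for all $a\le k$;
- $V_a(w)\le\Delta^{-8}$ for $(k-1)/2\le a\le k$.

On $\mathbb T$, the last condition fails with probability at most $K_p\,kM^{-99}$, by the $p$-th moment bound. The others fail with probability smaller than any fixed power of $1/M$, by moments of sufficiently high order. So for large $k$ the root fails to be tame with probability at most $M^{-60}$.

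Call a neuron, and its links, *good* if all neurons within distance $k+1$ are tame. Counting from the neurons that are not tame, the limiting fraction of neurons that are not good is at most
$$
\mathbb E\big[\,|\Lambda_{k+1}|\,;\text{ root not tame}\big]\le M\cdot M^{-30}.
$$
With high probability the actual fraction is at most $M^{-28}$. Since $\sum_i(\sum_{\mu\in N(i)}e_\mu^2)^2\le KN$, Cauchy–Schwarz gives (i). Property (ii) holds because both ends of every path counted by $\Pi\Gamma^a$ are tame.

For (iii), we first show that with high probability
$$
n\le\Big(1+\frac1{8k}\Big)v\tag{4}
$$
for every subgraph with $n$ links and $v\le M^{-3}N$ vertices, all of degree at most $\Delta$ in the network. A minimal counterexample has minimum degree at least two and has $n=\lfloor(1+\frac1{8k})v\rfloor+1\le2v$.

To specify one, choose $v$ vertices and at least two half-links at each, with $2n$ half-links in total. Since $\sum_{l\ge2}\binom Dl\Delta^{2-l}\le D^2$ for $D\le\Delta$, there are at most $(KN)^v\Delta^{2(n-v)}/v!$ choices. If $\mathcal L$ is the total number of links, the chosen half-links are matched among themselves with probability at most $\binom{\mathcal L}n^{-1}\le(2v/\mathcal L)^n$. The expected number of minimal counterexamples with $v$ vertices is thus at most
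$$
K_0^v\,(\Delta^2v/N)^{n-v}\le\big[K_0(\Delta^2v/N)^{1/(8k)}\big]^v .
$$
This is at most $2^{-v}$, because $\Delta^2v/N\le1/M$, and it tends to zero for each fixed $v$. Summing over $v$ proves (4).

Now let $x,y\ge0$, with $x$ as in (iii) and $y$ supported on good links. Let $X_j$ and $Y_i$ be the sums of $x$ and $y$ over the links of a neuron, and discard $X_j$ unless $j$ is tame. Then $|X|\,|Y|\le\Delta|x|\,|y|$, and
$$
y\cdot\Gamma^kx\le\sum_{i\ {\rm good},\ {\rm dist}(i,j)=k}C_{ij}Y_iX_j .\tag{5}
$$
Let $H$ be the union of the paths that contribute to (5). Its neurons are tame, it has at most $M^{-3}N$ vertices, and each of its cycles has at least $8k$ vertices. Every nonempty subgraph of $H$ therefore satisfies
$$
(4k-1)\,n\le4k\,(v-1).
$$
Indeed, this is clear for forests, and otherwise it follows from (4) and $v\ge8k$.

Nash-Williams' theorem [14] states that the edges of a loopless multigraph can be partitioned into $s$ forests if every set of $v\ge1$ vertices spans at most $s(v-1)$ edges. Apply it to $H$ with each link repeated $4k-1$ times. We obtain $4k$ forests in $H$, and each link is missing from exactly one of them. A path in (5) has $2k$ links, so it lies in at least half of the forests. By Lemma 5, the right side of (5) is at most
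$$
2(2k+1)\,\Delta\cdot\Delta^{-7/2}\cdot\Delta\,|x|\,|y| .
$$
Since $\Delta$ grows exponentially in $k$, this is at most $\frac14|x|\,|y|$ for large $k$. ∎

*Rigidity of the cavity fields —* Let $\omega=(\omega_i)$ be independent random variables attached to the neurons, not necessarily identically distributed. A random vector is *$\rho$-local* if its entry at a neuron $i$, or at a link of $i$, depends only on the $\omega_j$ within distance $\rho$ of $i$. The rule may depend in any way on the network, $\xi$ and $h$.

**Proposition 7.** *Let $A<1$, let $k$ be sufficiently large, and let $M$ be as in Lemma 6. For every fixed $\rho$, with high probability, for all $\xi$ and $h$, every admissible $\rho$-local $\psi(\omega)$ satisfies*
$$
\mathbb E\|\psi-\Phi(\psi)\|^2\le M^{-18}\quad\Longrightarrow\quad\mathbb E\|\psi-\mathbb E\psi\|^2\le M^{-13}.
$$

The thresholds do not depend on $\rho$, which is what allows long times. The proof resamples part of the noise to produce two solutions at a forbidden distance. This device comes from the overlap-gap argument of Gamarnik and Sudan [15].

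*Proof.* The moment assumption makes the largest degree $N^{o(1)}$. Hence every ball of fixed radius has $o(N)$ links. Write $\eta=M^{-13}$ and $\|x\|_2=(\mathbb E\|x\|^2)^{1/2}$, and suppose that $\|\psi-\mathbb E\psi\|_2^2>\eta$.

Form $\omega'$ by keeping each $\omega_i$ with probability $u$ and resampling it otherwise, independently. Put $\delta=\psi(\omega')-\psi(\omega)$. If $w_n$ is the squared norm of the part of degree $n$ in the Hoeffding decomposition of $\psi$, then
$$
\|\delta\|_2^2=2\sum_{n\ge1}(1-u^n)w_n,\qquad\big\|\delta-\mathbb E[\delta|\omega]\big\|_2^2=\sum_{n\ge1}(1-u^{2n})w_n .
$$
By continuity we can choose $u$ so that
$$
\|\delta\|_2^2=\eta,\qquad\big\|\delta-\mathbb E[\delta|\omega]\big\|_2^2\ge\eta/2 .\tag{6}
$$

Split $\delta=\delta^{\rm s}+\delta^{\rm l}$, where $\delta^{\rm l}$ keeps the entries of modulus greater than $M^{-4}$. Write $\psi=\psi(\omega)$ and $J=\Pi\,\nabla\Phi^k(\psi)$. The matrix $J$ depends only on $\omega$, and $|J|\le\Pi\Gamma^k$. Define $\zeta$ by
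$$
\delta=\Pi\big[\Phi^k(\psi+\delta)-\Phi^k(\psi+\delta^{\rm s})\big]+J\delta^{\rm s}+\zeta .\tag{7}
$$
The error $\zeta$ has three sources.

1. The links that are not good contribute at most $KM^{-7}$ in norm, by admissibility and Lemma 6(i).
2. By (3) and Lemma 6(ii), $\|\Pi(\psi-\Phi^k(\psi))\|_2\le kM\cdot M^{-9}$. The same holds for $\psi(\omega')$, which has the same law.
3. On a tree, the chain rule expresses each second derivative of $\Phi^k$ as a sum of at most $k$ terms bounded by one. The Taylor remainder at a good link is thus at most $k(\sum|\delta^{\rm s}_\ell|)^2\le kM^{-3}\sum|\delta_\ell|$, with sums over its inputs. By Lemma 6(ii), these remainders have norm at most $kM^{-2}\sqrt\eta$.

Therefore $\|\zeta\|_2\le\sqrt\eta/10$ for large $k$.

The support of $\delta^{\rm l}$ has mean size at most $\eta M^8N=M^{-5}N$. By locality its size has variance $o(N^2)$, so it exceeds $M^{-4}N$ with probability $o(1)$. On that event the first term of (7) still has norm at most $KM$. Off that event, (3) and Lemma 6(iii) apply. The first term of (7) thus has $\|\cdot\|_2$ at most $\frac14\sqrt\eta+o(1)$.

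For the second term, condition on $\omega$ and reveal the independent variables $\omega_i'$ one at a time. This gives
$$
\delta^{\rm s}-\mathbb E[\delta^{\rm s}|\omega]=\sum_ix^{(i)},
$$
where the martingale increment $x^{(i)}$ is supported on the $o(N)$ links near $i$. The increments remain orthogonal after multiplication by $J$. Lemma 6(iii) applies to each of them, so
$$
\Big\|J\sum_ix^{(i)}\Big\|_2^2=\sum_i\|Jx^{(i)}\|_2^2\le\frac1{16}\sum_i\|x^{(i)}\|_2^2\le\frac\eta{16}.
$$

Now subtract from (7) its conditional mean given $\omega$. This does not increase the norm of the first or third term. We obtain
$$
\big\|\delta-\mathbb E[\delta|\omega]\big\|_2\le\Big(\frac14+\frac14+\frac1{10}\Big)\sqrt\eta+o(1),
$$
which contradicts (6) for large $N$. ∎

*Arbitrary initial states —* We now prove Theorem 1. Given $\varepsilon$ and $r$, we choose parameters in the following order: $k$ large, $R_0$ large, $\kappa$ small, then $\rho$ large depending on $t_1$, and finally $N$ large. All estimates are uniform in $\xi$, $h$ and the initial law.

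Two facts are used repeatedly. At any fixed radius, all but an arbitrarily small fraction of the balls are trees of bounded size. Also, two admissible vectors that are close on all but a small fraction of links are close in $\|\cdot\|$, by the moment assumption.

**Step 1: local equilibrium.** This is Holley's free energy argument; see [16, 6]. Let $f_t=p_t/p_{\rm eq}$. For a set $\Lambda$ of neurons, let $Q_\Lambda$ and ${\rm Var}_\Lambda$ be the equilibrium mean and variance given the spins outside $\Lambda$. Put
$$
\mathcal E_t=\sum_ip_{\rm eq}\big[{\rm Var}_i\sqrt{f_t}\,\big].
$$
The relative entropy of $p_t$ with respect to $p_{\rm eq}$ is initially at most $KN$. It decreases at rate at least $4\mathcal E_t$, because $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$. Hence $\mathcal E_t\le\kappa N$ outside a set of times of measure $T=K/\kappa$. Fix such a time $t\le t_1$.

Writing $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$ for two conditionally independent copies gives the first inequality in
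$$
\|p_t-p_tQ_\Lambda\|_1^2\le8\,p_{\rm eq}\big[{\rm Var}_\Lambda\sqrt{f_t}\,\big]\le K_\Lambda\sum_{i\in\Lambda}p_{\rm eq}\big[{\rm Var}_i\sqrt{f_t}\,\big].\tag{8}
$$
The second is the Efron–Stein inequality, after comparing the conditional law on $\Lambda$ with the uniform law. The constant $K_\Lambda$ is bounded in terms of $|\Lambda|$ and the total size of the patterns meeting $\Lambda$.

Consider the balls of a fixed radius around neurons, or around patterns. Discard those whose concentric ball of twice the radius plus two is large. Each neuron lies in boundedly many of the rest. So the average of $\|p_t-p_tQ_\Lambda\|_1$ over all the balls tends to zero as $N\to\infty$ and then $\kappa\to0$.

**Step 2: a random solution.** For a configuration $\sigma$, define
$$
\psi^1_{\mu\to i}(\sigma)=\beta\xi_i^\mu\sum_{j\in O(\mu)\setminus i}\xi_j^\mu\sigma_j,\qquad\psi^{R+1}=\Phi(\psi^R).
$$
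Let $\phi^R$ be obtained from $\psi^R$ as in (1). On a tree, $\psi^R_{\mu\to i}$ is the exact cavity field when the spins at distance $R$ from $i$ are frozen to $\sigma$.

Let $U_R(\mu)$ be the set of neurons within distance $R-1$ of $O(\mu)$. If the relevant neighbourhood is a tree, the law of the spins of $\mu$ under $Q_{U_R(\mu)}$ is that of an isolated pattern with fields $\phi^R_{j\to\mu}$.

For a link $(j,\mu)$, let $X_R$ be the mean of $\sigma_j$ under $p_t$ given the spins outside $U_R(\mu)$. This is a backward martingale, so $\sum_R\mathbb E(X_{R+1}-X_R)^2\le1$. There is therefore an $R\le R_0$ for which the average over links of $\mathbb E(X_{R+1}-X_R)^2$ is at most $1/R_0$. Moreover,
$$
\mathbb E\big|X_R-Q_{U_R(\mu)}\sigma_j\big|\le\|p_t-p_tQ_{U_R(\mu)}\|_1 ,
$$
and likewise for $R+1$. By Step 1, for most $\mu$ and with probability close to one, the fields $\phi^R$ and $\phi^{R+1}$ give nearly the same spin means in $\mu$.

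The map from the fields of a pattern to its spin means is the gradient of a strictly convex function. Its inverse is uniformly continuous on the image of a compact box, and the fields lie in such a box when the neighbourhood of $\mu$ has bounded size. So $\phi^R$ and $\phi^{R+1}$ are close on most links, and hence so are $\psi^{R+1}$ and $\psi^{R+2}$.

Put $\chi=\psi^{R+1}(\sigma(t))$. For $R_0$ large and $\kappa$ small we conclude that
$$
\mathbb E\|\chi-\Phi(\chi)\|^2\le\tfrac12M^{-18}.\tag{9}
$$

**Step 3: removing the noise.** Let $\omega_i$ consist of the initial spin of neuron $i$, its Poisson clock, and the uniform variables used at its updates. These are independent. Let $\tilde\sigma_i$ be the spin of $i$ at time $t$ when the dynamics is run with the same $\omega$ but only with the patterns of $\Lambda_\rho(i)$.

Suppose this ball is a tree. Then $\tilde\sigma_i\ne\sigma_i(t)$ requires the clocks along a geodesic from distance $\rho$ to $i$ to ring in order. Thus
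$$
\mathbb P\big(\tilde\sigma_i\ne\sigma_i(t)\big)\le\min\big\{1,\ |\Lambda_\rho(i)|\,t_1^\rho/\rho!\big\}.\tag{10}
$$
By Lemma 4, the average of this bound over $i$ tends to zero as $N\to\infty$ and then $\rho\to\infty$.

The vector $\tilde\chi=\psi^{R+1}(\tilde\sigma)$ is admissible and $(\rho+R_0+1)$-local. For large $\rho$, we have $\tilde\chi=\chi$ and $\Phi(\tilde\chi)=\Phi(\chi)$ outside an arbitrarily small expected fraction of links. By (9), Proposition 7 applies to $\tilde\chi$. Setting $\psi=\mathbb E\chi$, we get
$$
\mathbb E\|\chi-\psi\|^2\le2M^{-13}.\tag{11}
$$

**Step 4: the marginals.** The vector $\psi$ is admissible. By (3) and (11), $\Phi(\psi)$ is close to $\Phi(\chi)$ on most links. Together with (9), this gives $\|\psi-\Phi(\psi)\|\le\varepsilon$ if $k$ was chosen large enough.

If $\Lambda_{r+R+1}(i)$ is a tree, the law of the spins of $\Lambda_r(i)$ under $Q_{\Lambda_{r+R}(i)}$ is exactly $\pi^\chi_{i,r}$. By Step 1, $p_t|_{\Lambda_r(i)}$ is close to $\mathbb E\pi^\chi_{i,r}$ on average over $i$. Finally, $\|\pi^\chi_{i,r}-\pi^\psi_{i,r}\|_{\rm TV}$ is at most the sum of $|\chi_\ell-\psi_\ell|$ over the links entering the ball. So (11) gives $D_r(t,\psi)\le\varepsilon$ for large $k$. This proves Theorem 1. ∎

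*Symmetric initial states —* We turn to Theorem 2. On a ball that is a tree, all entries can be made $+1$ by reversing some neurons and some patterns. This preserves the uniform initial law. It maps the dynamics in the ball, and $\pi^0_{i,r}$, to their versions with $\xi\equiv1$.

By (10) and local convergence, $D_r(t,0)$ therefore converges in probability, uniformly in $\xi$, to
$$
g_r(t)=\mathbb E\,\big\|\,p_t^{\mathbb T}|_{\Lambda_r}-\pi^0_r\big\|_{\rm TV}.
$$
Here $p_t^{\mathbb T}$ is the law of the dynamics on $\mathbb T$ with $\xi\equiv1$, which is well defined by the same estimate (10). The function $g_r$ is Lipschitz with constant $\mathbb E|\Lambda_r|$. The same argument bounds the time derivative of $D_r(t,0)$, so the convergence is uniform on bounded time intervals.

**Proof of (a).** The law $p_t$ is invariant under $\sigma\to-\sigma$, and for $h=0$ each $\psi^R(\sigma)$ is odd. The vector $\psi=\mathbb E\chi$ constructed above is therefore zero. Letting $N\to\infty$ and then $t_1\to\infty$ shows that $\{t:g_r(t)>\varepsilon\}$ has finite measure for every $\varepsilon>0$. A nonnegative Lipschitz function with this property tends to zero. ∎

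The conclusion is visible in a single run. By (10), the empirical distribution of the pairs $(e_\mu,m_\mu(t))$ is approximated by an average of local variables, whose variance tends to zero. For $A<1$ it thus converges in probability to $P(e)P(m|e)$, as $N\to\infty$ and then $t\to\infty$, uniformly in the patterns.

**Proof of (b).** This adapts the correlation obstruction for factors of i.i.d. on regular trees, due to Sly and to Backhausz, Szegedy and Virág [17]. We may take $\xi\equiv1$.

Put $\Delta=A^{k/8}$ and $M=b^{2k}$. Define tame and good neurons as in Lemma 6, replacing the two conditions on $V_a$ by $V_a\le\Delta A^a$ for $a\le k$. Since $\gamma_p=A$ for all $p$, Lemma 4 shows that the root of $\mathbb T$ fails to be good with probability decaying faster than any exponential in $k$. Also $\mathbb EV_k=\langle d\rangle A^k/B_d$. By Cauchy–Schwarz, $\mathbb E[V_k;\text{root good}]\ge c_0A^k$ for large $k$, with $c_0>0$ independent of $k$.

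Consider the quadratic form
$$
S(x)=\frac1N\sum_{i\ {\rm good}}\ \sum_{j:\ {\rm dist}(i,j)=k}C_{ij}x_ix_j .
$$
Under $\pi^0_{i,k}$ the mean of $\sigma_i\sigma_j$ is $C_{ij}$. Hence
$$
\mathbb ES(\sigma(t))\ge c_0A^k-2Mg_k(t)-o(1).
$$

For an upper bound, take $\tilde\sigma$ from Step 3, and set to zero its $o(N)$ entries for which $\Lambda_{2\rho+k}(i)$ is not a tree. This vector has mean zero. Revealing the $\omega_j$ one at a time writes it as a sum of martingale increments $x^{(j)}$. The paths contributing to $S(x^{(j)})$ form a forest with tame neurons. Lemma 5 gives
$$
\mathbb ES(\tilde\sigma)=\sum_j\mathbb ES(x^{(j)})\le(2k+1)\Delta^2A^{k/2}=(2k+1)A^{3k/4}.
$$
Each neuron occurs in at most $2M$ terms of $S$. So we may use (10) to replace $\tilde\sigma$ by $\sigma(t)$, letting $N\to\infty$ and then $\rho\to\infty$. We obtain, for every $t$,
$$
2Mg_k(t)\ge c_0A^k-(2k+1)A^{3k/4}.
$$
The right side is positive for large $k$. ∎

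The conclusion of Theorem 1 also fails for $A>1$. Indeed, $\pi^\psi_{i,r}$ is an exponential tilt of $\pi^0_{i,r}$. If it is close to a symmetric law, its spin means are small. By the compactness argument of Step 2 it is then close to $\pi^0_{i,r}$, which (b) excludes.

*Homogeneous networks —* Theorem 3 rests on an inequality for a single pattern. Averaged bounds involving the same function $s\tanh^{-1}s$ were used for reconstruction by Formentin and Külske [18]. We need one that holds for every value of the fields.

**Lemma 8.** *Consider a pattern of size $e\ge2$ with arbitrary incoming fields $\phi_j$, outgoing fields $\psi_j$ given by (1), and spin means $s_j=\tanh(\phi_j+\psi_j)$. Put $\lambda=(e-1)\Xi_e^2$. If $e\le3$, or if $\beta$ is below a constant $\beta_0(e)>0$, there is $\kappa=\kappa(\beta,e)>0$ such that*
$$
\sum_j\psi_js_j\le\lambda\sum_j\phi_js_j+\kappa\big(\langle m^2\rangle_\phi-\langle m^2\rangle_0\big).\tag{12}
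$$

*Proof.* We may take all entries equal to one.

First consider two spins $\sigma,\sigma'$ with coupling $J>0$, a field $y$ on $\sigma'$, and any field on $\sigma$. Put $\theta=\tanh J$, and let $x=\tanh^{-1}(\theta\tanh y)$ be the field transmitted to $\sigma$. We claim that
$$
x\langle\sigma\rangle\le\theta^2y\langle\sigma'\rangle+\theta\big(\langle\sigma\sigma'\rangle-\theta\big).\tag{13}
$$
It suffices to prove this conditionally on $\sigma$, and by symmetry for $\sigma=1$. With $z=\tanh(y+J)$, the right side minus the left is
$$
F(z)=\theta^2z(\tanh^{-1}z-J)+\theta(z-\theta)+\frac12\ln\frac{1+\theta^2-2\theta z}{1-\theta^2}.
$$
We have $F(\theta)=F'(\theta)=0$, and
$$
F''(z)=\frac{2\theta^2}{(1-z^2)^2}-\frac{2\theta^2}{\big(1-z^2+(z-\theta)^2\big)^2}\ge0 .
$$
This proves (13). Adding its two directions gives (12) for $e=2$.

For $e=3$, a law invariant under permutations and global reversal is determined by its pair correlation. The pattern is therefore the marginal of a star with a central spin $\tau$ and $\theta^2=\Xi_3$. Let $x_j$ be the field sent from $j$ to $\tau$, and put $\Theta=\sum_j(\langle\tau\sigma_j\rangle-\theta)$. Applying (13) outwards and then inwards,
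$$
\sum_j\psi_js_j\le2\theta^2\sum_jx_j\langle\tau\rangle+\theta\,\Theta\le2\theta^4\sum_j\phi_js_j+(\theta+2\theta^3)\,\Theta .
$$
Given the three spins, the mean of $\tau m$ is $m\tanh(Jm)$. This is an increasing affine function of $m^2\in\{1,9\}$. So $\Theta$ is a positive multiple of $\langle m^2\rangle_\phi-\langle m^2\rangle_0$, and (12) follows.

For general $e$, let $G(s)$ be the maximum, over laws with means $s$, of $\frac\beta2\langle m^2\rangle$ minus the relative entropy to the product law with those means. Legendre duality gives
$$
\psi_j=\partial_jG,\qquad\phi_j=\tanh^{-1}s_j-\partial_jG,\qquad\langle m^2\rangle_\phi=2\partial_\beta G .
$$
The map $(\tanh\phi_j)_j\mapsto s$ is rational and is the identity at $\beta=0$. For small $\beta$, its inverse, and hence $G$, is analytic in $(\beta,s)$ on a neighbourhood of the closed cube. The first terms of $G$ are those of Plefka's expansion [19],
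$$
G=\frac{\beta e}2+\beta\sum_{j<l}s_js_l+\frac{\beta^2}2\sum_{j<l}(1-s_j^2)(1-s_l^2)+O(\beta^3).
$$
The right side of (12) minus the left equals $\lambda\sum_j(s_j\tanh^{-1}s_j-s_j^2)+\mathcal R(s)$, where
$$
\mathcal R(s)=\lambda|s|^2-(1+\lambda)\,s\cdot\nabla G+2\kappa\,\partial_\beta\big[G(s)-G(0)\big].
$$

Let $\Sigma$ be the zero-field covariance matrix of the pattern. The quadratic part of $G$ is $\frac12s\cdot(I-\Sigma^{-1})s$, so that of $\mathcal R$ has matrix
$$
\Sigma^{-1}\big[(1+\lambda)\Sigma-\Sigma^2+\kappa\,\partial_\beta\Sigma\big]\Sigma^{-1}.
$$
The bracket has zero diagonal. It vanishes entirely for
$$
\kappa=\frac{\Xi_e(1-\Xi_e)\big(1+(e-1)\Xi_e\big)}{\partial_\beta\Xi_e}=\beta+O(\beta^2).
$$
With this choice the quartic terms of order $\beta^2$ also cancel. Since $\mathcal R$ is even in $s$, we get $|\mathcal R|\le K_e\beta^3|s|^4$. The remaining term is at least $\lambda|s|^4/(3e)$, and $\lambda\sim(e-1)\beta^2$. It dominates for small $\beta$. ∎

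**Proof of Theorem 3.** Here $A=(d-1)\lambda$. Griffiths' inequality gives $\Xi_e\ge\tanh\beta$. So for large $d$ the condition $A<1$ forces $\beta<\beta_0(e)$, and Lemma 8 applies in all the stated cases.

Take $\psi$ from Theorem 1 with $r=1$. Put $H_i=\sum_{\mu\in N(i)}\psi_{\mu\to i}$ and $s_i=\tanh H_i$. Then $\sum_{\mu\in N(i)}\phi_{i\to\mu}=(d-1)H_i$. Sum (12) over the patterns, with incoming fields $\phi_{i\to\mu}$. All fields are bounded, so replacing the outgoing fields $\Phi(\psi)$ by $\psi$ costs at most $K\varepsilon N$. We obtain
$$
\kappa\sum_\mu\big(\langle m_\mu^2\rangle_\phi-\langle m^2\rangle_0\big)\ge(1-A)\sum_iH_is_i-K\varepsilon N\ge(1-A)\sum_is_i^2-K\varepsilon N .
$$
By the two bounds in Theorem 1, $\langle m_\mu^2\rangle_\phi$ and $s_i$ differ from $\mathbb E\,m_\mu(t)^2$ and $\mathbb E\,\sigma_i(t)$ by at most $K\varepsilon$ on average. Rescaling $\varepsilon$ completes the proof. ∎

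In conclusion, for degree distributions with all moments finite, the variance instability found in [3] is the threshold for parallel retrieval after a zero-field quench from random spins, whatever patterns are stored. The instability to growing means has no effect on this process at times independent of $N$. For $A<1$, an arbitrary initial configuration leads at most times to a single approximate solution of the cavity equations. These results concern local observables and do not assert global mixing. They leave open the surface $A=1$ itself, power-law degrees, and Theorem 3 for larger patterns at small neuron degree.

**References**

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982); D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[2] E. Agliari, A. Barra, A. Galluzzi, F. Guerra and F. Moauro, *Multitasking associative networks*, arXiv:1111.5191.

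[3] P. Sollich, D. Tantari, A. Annibale and A. Barra, *Extensive load in multitasking associative networks*, arXiv:1404.3654.

[4] S. Bartolucci and A. Annibale, *Associative networks with diluted patterns: dynamical analysis at low and medium load*, arXiv:1405.2454.

[5] P. Caputo and F. Martinelli, *Phase ordering after a deep quench: the stochastic Ising and hard core gas models on a tree*, arXiv:math/0412450.

[6] C. Shriver, *Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions on trees*, arXiv:2011.00653.

[7] N. Berger, C. Kenyon, E. Mossel and Y. Peres, arXiv:math/0308284; F. Martinelli, A. Sinclair and D. Weitz, arXiv:math/0307336.

[8] D. Nam, A. Sly and L. Zhang, *Ising model on trees and factors of IID*, arXiv:2012.09484.

[9] OpenAI, *The sharp factor-of-IID threshold for the free Ising model on regular trees*, preprint (2026), github.com/openai/math.

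[10] R. Gheissari, W. Perkins and C. Yap, *Fixed-magnetization Ising on random graphs up to reconstruction*, arXiv:2511.16620.

[11] C. Efthymiou and K. Zampetakis, *On sampling diluted spin-glasses with unbounded interactions*, arXiv:2603.22432.

[12] *Simulated annealing and non-reconstruction for general spin systems on random regular graphs*, arXiv:2612.35408.

[13] J. Ding, J. Song and R. Sun, *A new correlation inequality for Ising models with external fields*, Probab. Theory Relat. Fields **186**, 477 (2023), arXiv:2107.09243.

[14] C. St. J. A. Nash-Williams, *Decomposition of finite graphs into forests*, J. London Math. Soc. **39**, 12 (1964).

[15] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. **45**, 2353 (2017).

[16] R. Holley, Commun. Math. Phys. **23**, 87 (1971); K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions*, FOCS (2024).

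[17] R. Lyons, *Factors of IID on trees*, Combin. Probab. Comput. **26**, 285 (2017), Theorem 3.1; Á. Backhausz, B. Szegedy and B. Virág, Random Struct. Algorithms **47**, 424 (2015).

[18] M. Formentin and C. Külske, *A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees*, Electron. Commun. Probab. **14**, 587 (2009).

[19] T. Plefka, J. Phys. A **15**, 1971 (1982).
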